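\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\theenumi}{\roman{enumi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\title{Span and Depth Guarantees for Decision Making Queues\\ with Heterogeneous Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many tasks an operator must keep open to run a decision making queue almost optimally. Tasks reach a single operator as a Poisson stream. Each is a finite semi-Markov decision process with bounded total reward and a linear latency penalty. Between stages of work the operator may switch or drop tasks at no cost. We prove that keeping at most $k$ tasks loses at most a fraction $3\sqrt{(B+2)R/(k-1)}$ of the optimal benefit. Here $R$ is the ratio of the largest to the smallest penalty rate, and $B$ measures the arrivals during one uninterruptible stage. With a common penalty rate and interruptible work, $O(1/\varepsilon^2)$ open tasks therefore earn a fraction $1-\varepsilon$ of the optimum, at every load and for every such task model. For arbitrary penalty rates, serving only $K$ generations of arrivals in each busy period earns the fraction $K/(K+1)$, and this constant is sharp. These bounds give a polynomial-time approximation scheme for the optimal policy when $B$ is bounded, together with either $R$ or the expected number of stages per task.
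\end{abstract}

\section{Introduction}

An operator who screens images, diagnoses cases or reviews the output of a machine has to decide how much attention each item deserves. A longer look improves one decision and delays all the others. A decision support system should therefore say which task to examine next, how to examine it, and which tasks to give up.

Srivastava et al~\cite{SCBL} modeled this situation as a \emph{decision making queue}, with sigmoidal accuracy and a linear latency penalty, and found that some tasks should be dropped. They treated the queue with arrivals by receding horizon optimization of its expected evolution, without a guarantee relative to the optimum of the stochastic problem. A later paper~\cite{SCLB} applies the same approach to heterogeneous tasks served in order of arrival. When the tasks are alike and are handled one after another, the state has low dimension, and the structure of optimal policies has been studied in depth~\cite{SW,HIY,AVS,GS}. When the tasks differ, or when several may be left half finished, the state is the entire list of open tasks.

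Index rules solve the problem if only the order of service is to be chosen~\cite{Klimov,Weiss}. They are not optimal in general once each task has actions of its own~\cite{Whittle}. For joint admission and scheduling, Ni\~no-Mora~\cite{NM} develops index heuristics, and Atar and Shifrin~\cite{AS} prove optimality in heavy traffic. Recent work on reasoning effort in language model servers optimizes allocations that do not depend on the state of the queue~\cite{EKT,OB}. Qu and Varma~\cite{QV} relate queue length to lost reward in a single queue, with a fluid bound as the benchmark. Closest to our aim is the work of AmaniHamedani et al~\cite{AAS}. They approximate the optimal adaptive policy, in a bicriteria sense, for matching systems with a constant number of queues or with Euclidean structure of fixed dimension. We know of no published approximation scheme for a queue in which admission, order and effort are all chosen adaptively and the number of task types is part of the input.

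We study three problems for a single operator with Poisson arrivals, in which every task is a finite semi-Markov decision process with bounded total reward. In the first, the operator may keep at most $k$ tasks open; we call $k$ her \emph{span}. In the second, she may serve only $K$ generations of arrivals in each busy period; we call $K$ her \emph{depth}. In the third, she is unrestricted and wishes to compute a nearly optimal policy. The benchmark is always the optimal adaptive policy of the stochastic queue. Let $R$ be the ratio of the largest to the smallest penalty rate. Let $B$ be the burst parameter in~\eqref{eq:burst}, which is zero for interruptible work and equals $\lambda t_{\max}$ for allocations of fixed duration at most $t_{\max}$ at arrival rate $\lambda$. Our contributions are the following.
\begin{enumerate}
\item Span $O((B+1)R/\varepsilon^2)$ earns a fraction $1-\varepsilon$ of the optimal benefit. No other feature of the arrival rate or of the tasks enters this bound. For small $\varepsilon$, span $\Omega(R/\varepsilon)$ can be necessary.
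\item Depth $K$ earns a fraction $K/(K+1)$ of the optimal benefit, whatever $R$ and $B$ are, and this constant is sharp. Consequently, if the expected number of stages per task is bounded, then there is a span bound that does not involve the penalty rates.
\item There is a polynomial-time approximation scheme when $B$ is bounded, together with either $R$ or the expected number of stages per task. It covers interruptible sequential tests with a common penalty rate at every load. It also covers heterogeneous sigmoidal tasks with arbitrary penalty rates, finite menus of durations and bounded $\lambda t_{\max}$.
\end{enumerate}

The main tool is that the value of a set of open tasks is subadditive. This lets us trade a limit on the span for a small increase in the latency penalty.

Section~\ref{sec:prelim} describes the tasks and Section~\ref{sec:setup} the queue. Sections~\ref{sec:span}, \ref{sec:depth} and~\ref{sec:scheme} treat the three problems in turn. Section~\ref{sec:examples} gives the examples behind the lower bounds, and Section~\ref{sec:conclusions} concludes.

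\section{Preliminaries}\label{sec:prelim}

\subsection{Tasks as decision processes}

Let $S$ be a finite set of task states. Tasks arrive as a Poisson process of rate $\lambda>0$, and their initial states are independent copies of a random state $\xi$. A waiting task keeps its state $s$ and incurs a latency penalty at rate $c(s)>0$. We set $R=\max c/\min c$.

Each state $s$ has a finite, possibly empty, set of actions $\A(s)$. Applying $a\in\A(s)$ starts a \emph{stage} of mean duration $\tau(s,a)\in(0,\infty)$. The stage leaves the task in a random state $s'$, and $N$ new tasks arrive during it. Given the past, the joint law of the duration, $s'$ and $N$ depends only on $(s,a)$. The states of the new tasks are independent of these quantities. For a constant $B\ge0$, every stage satisfies
\begin{equation}\label{eq:burst}
\E[N]=\lambda\tau(s,a),\qquad \E[N(N-1)]\le B\,\E[N].
\end{equation}
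Two kinds of stage are of particular interest.
\begin{description}
\item[Timed stage:] The duration is a fixed number $t$, and $s'$ is independent of the arrivals. Then~\eqref{eq:burst} holds for any $B\ge\lambda t$.
\item[Interruptible stage:] The task changes state at given exponential rates, and the stage ends at the first change of state or the first arrival. Then $N\le1$, and~\eqref{eq:burst} holds with $B=0$.
\end{description}

A stage has an expected net reward $r(s,a)\in\mathbb{R}$. This is the gain in the value of the decision, less the penalties incurred during the stage by the processed task and by the new arrivals. Releasing a task brings nothing further. In other words, we leave out the value of an immediate guess on each task. That value adds the same nonnegative constant to the benefit of every policy, so leaving it out only strengthens our guarantees.

\subsection{Speed-accuracy trade-off}

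The model includes both standard protocols of human decision making~\cite{Bogacz}.

In the first protocol, a task of type $d$ receives a duration $t$ from a finite menu and is decided correctly with probability $f_d(t)$, for instance a sigmoidal function. This is one timed stage that ends in a state without actions, and
\begin{equation}\label{eq:sigmoid}
r(d,t)=f_d(t)-f_d(0)-c(d)\,t-\tfrac12\lambda\,\E[c(\xi)]\,t^2 .
\end{equation}
With a single type, this is the stochastic queue that underlies the dynamic problem of~\cite{SCBL}.

In the second protocol, the operator watches the evidence accumulate and stops when she chooses. The state records the type of the task and its evidence on a finite grid. An action selects a test or a level of care, and observations come at exponential rates. The stages are interruptible.

\subsection{Value of a single task}

For a price of time $y\ge0$, let $V_y(s)$ be the supremum of $\E\sum(r-y\tau)$ over all rules that process one task, starting from state $s$, for a bounded number of stages. Throughout the paper we assume that the total reward is bounded, in the sense that $V_0(s)<\infty$ for all $s$. Both protocols above satisfy this. Since $V_y\le V_0$ is the increasing limit of value iteration,
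\begin{equation}\label{eq:single}
V_y(s)=\max\Big\{0,\ \max_{a\in\A(s)}\big(r(s,a)-y\tau(s,a)+\E V_y(s')\big)\Big\}.
\end{equation}

\section{Problem setup}\label{sec:setup}

The state of the queue is a finite multiset $X$ of task states. We write $+$ and $-$ for adding and removing tasks, and $c(X)$ for the sum of the penalty rates in $X$.

Before each stage the operator keeps some $Y\subseteq X$ and releases the other tasks. If $Y$ is empty, then she idles until the next arrival. An idle stage has $\tau=1/\lambda$, $N=1$ and benefit $b=0$. Otherwise she chooses $s\in Y$ and $a\in\A(s)$. Such a work stage has benefit
\begin{equation}\label{eq:benefit}
b=r(s,a)-c(Y-s)\,\tau(s,a),
\end{equation}
and the queue becomes $Y-s+s'+\Xi$, where $\Xi$ is the multiset of the $N$ arrivals.

A policy may be randomized and may depend on the whole history. Starting from the empty queue, its benefit per unit time and the optimal benefit are
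\[
J(\pi)=\limsup_{L\to\infty}\frac{\E\sum_{\ell=1}^{L}b_\ell}{\E\sum_{\ell=1}^{L}\tau_\ell},\qquad g^*=\sup_\pi J(\pi).
\]
Clearly $0\le g^*<\infty$. For $\tilde c:S\to[0,\infty)$, we write $g^*(\tilde c)$ for the optimum when $c$ is replaced by $\tilde c$ in~\eqref{eq:benefit} and $r$ is left unchanged.

We call a policy \emph{cyclic} if, for some finite $L$, it repeats the following cycle independently: idle once, perform at most $L$ work stages according to a fixed rule, and release every task. By the renewal reward theorem, $J$ is then the expected benefit of a cycle divided by its expected length.

\section{Dynamic queue with limited span}\label{sec:span}

\subsection{Problem description}

A policy has \emph{span} $k$ if $|Y|\le k$ in every stage. Tasks that arrive during a stage are counted only if they are kept after it. Such a policy is \emph{$k$-blocking} if, at the end of each stage, it drops all arrivals after the first $k-|Y|$, whatever their types. Let $g_k$ and $\hat g_k$ be the suprema of $J$ over these two classes, so that $0\le\hat g_k\le g_k\le g^*$. We wish to know how large $k$ must be for these values to be close.

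\subsection{Near-optimal policy}

As is customary in the control of queues (see, e.g., \cite{SW}), we charge a price $x\ge0$ per unit time and optimize until the queue empties. Define the \emph{clearing values} by $h_0=0$ and
\begin{equation}\label{eq:clearing}
h_L(X)=\max\Big\{0,\ \max_{Y,s,a}\big(b-x\tau+\E\,h_{L-1}(Y-s+s'+\Xi)\big)\Big\},
\end{equation}
where the inner maximum is over $s\in Y\subseteq X$ and $a\in\A(s)$. Each $h_L$ is bounded, and $h_L(\emptyset)=0$. Let $u_L=\lambda\,\E\,h_L(\{\xi\})$.

\begin{lemma}[Properties of the clearing values]\label{lem:clearing}
For any nonnegative penalty rates and any $x\ge0$, the following statements hold:
\begin{enumerate}
\item $h_L(X)$ is nondecreasing in $L$ and in $X$, and
\[h_L(X_1+X_2)\le h_L(X_1)+h_L(X_2);\]
\item if $u_L\le x$ for all $L$, then $g^*\le x$;
\item if $u_L>x$ for some $L$, then some cyclic policy has $J>x$;
\item $g^*$ is the supremum of $J$ over cyclic policies.
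\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity is immediate from~\eqref{eq:clearing}. We prove subadditivity by induction on $L$. Suppose that $h_L(X_1+X_2)>0$, and let $(Y,s,a)$ attain it. Write $Y=Y_1+Y_2$ with $Y_i\subseteq X_i$, where we may assume $s\in Y_1$. Assign all the arrivals to $Y_1$, and omit the penalty of $Y_2$. The induction hypothesis gives
\begin{align*}
h_L(X_1+X_2)\le{}& r-\big(x+c(Y_1-s)\big)\tau+\E\,h_{L-1}(Y_1-s+s'+\Xi)+h_{L-1}(Y_2)\\
\le{}& h_L(X_1)+h_L(X_2).
\end{align*}

For (ii), we show by induction that every policy started from $X$ satisfies $\E\sum_{\ell\le L}(b_\ell-x\tau_\ell)\le h_L(X)$. If the first stage is a work stage, this follows from~\eqref{eq:clearing}. If it is idle, the left side is at most $(u_{L-1}-x)/\lambda\le0$. Taking $X=\emptyset$ gives $J\le x$.

For (iii), follow the maximizers of $h_L,h_{L-1},\dots,h_1$ after each idle stage, and end the cycle as soon as the clearing value is zero. The work stages of a cycle have $\E\sum(b-x\tau)=u_L/\lambda>x/\lambda$. The idle stage has mean length $1/\lambda$, so $J>x$.

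Statement (iv) follows from (ii) and (iii) applied to every $x\in[0,g^*)$. If $g^*=0$, then the cyclic policy that drops every task is optimal.
\end{proof}

Subadditivity bounds the worth of a new task in any queue by its worth in the empty queue. At the horizon chosen in the next proof, the arrivals to an empty queue are worth at most $x$ per unit time. Blocking therefore costs at most $x$ per unit of time for which it is in force, however large $\lambda$ is.

\begin{lemma}[A span limit as an extra penalty]\label{lem:block}
Let $k\ge2$ and $\delta=g^*/(k-1)$. Then
\[
\hat g_k\ge g^*(c+\delta)-B\delta .
\]
\end{lemma}

\begin{proof}
We may assume $g^*(c+\delta)>0$. Fix $0\le x<g^*(c+\delta)$, and note that $x\le g^*=(k-1)\delta$. Form the clearing values for the price $x$ and the penalty $c+\delta$. By Lemma~\ref{lem:clearing}(ii) there is a smallest $L$ with $u_L>x$. Then $L\ge1$, and $u_j\le x$ for all $j<L$.

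Consider the following cyclic $k$-blocking policy. With $j$ work stages left in the cycle, starting from $j=L$, it ends the cycle if $h_j(X)=0$. Otherwise it uses a maximizer $(Y,s,a)$ of $h_j(X)$. At the end of the stage it drops the blocked arrivals, which leaves a queue $X'$ with $|X'|\le k$.

Let $w=|Y|-1$ be the number of waiting tasks and $v=k-1-w$ the number of vacancies. We claim that
\begin{equation}\label{eq:overflow}
\E[(N-v)^+]\le\lambda\tau\,\frac{w+B}{k-1}.
\end{equation}
If $v\le B$, then the fraction is at least one, and~\eqref{eq:overflow} follows from $\E[N]=\lambda\tau$. If $v>B$, then it follows from~\eqref{eq:burst}, from $(N-v)^+\le N(N-1)/v$, and from $B/v\le(B+w)/(v+w)$.

The states of the blocked tasks are copies of $\xi$ that are independent of $N$. Subadditivity and~\eqref{eq:overflow} therefore give
\begin{align*}
\E\,h_{j-1}(Y-s+s'+\Xi)&\le\E\,h_{j-1}(X')+\E[(N-v)^+]\,u_{j-1}/\lambda\\
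&\le\E\,h_{j-1}(X')+\delta(w+B)\tau .
\end{align*}
Let $b$ be the benefit of the stage under the true penalty $c$. Its benefit under $c+\delta$ is $b-\delta w\tau$. The two terms $\delta w\tau$ cancel, and we obtain
\[
h_j(X)\le b-(x-B\delta)\tau+\E\,h_{j-1}(X').
\]
Summing over the work stages of a cycle yields
\[
\E\sum\big(b-(x-B\delta)\tau\big)\ge u_L/\lambda>(x-B\delta)/\lambda .
\]
Hence $J\ge x-B\delta$. Now let $x$ increase to $g^*(c+\delta)$.
\end{proof}

It remains to show that a small extra penalty changes the optimum only slightly. We first do so near zero penalty. Let $F=g^*(0)$.

\begin{lemma}[Stack policy]\label{lem:stack}
For every $\tilde c\ge0$ and every integer $m\ge1$,
\[
g^*(\tilde c)\ge F-\frac{(1+B/2)F}{m+1}-(m-1)\max\tilde c .
\]
Moreover, $F/2\le\hat g_1\le g^*\le F$.
\end{lemma}

\begin{proof}
Let $\Phi(y)=\lambda\,\E V_y(\xi)$. We first show that
\begin{equation}\label{eq:dual}
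y+\Phi(y)\ge F\quad\text{for all }y\ge0 .
\end{equation}
Form the clearing values for zero penalty and the price $x=y+\Phi(y)$. By~\eqref{eq:burst}, the expected sum of $V_y$ over the arrivals of a stage is $\Phi(y)\tau$. Induction on $L$, using~\eqref{eq:single}, then gives $h_L(X)\le\sum_{s\in X}V_y(s)$. Thus $u_L\le\Phi(y)\le x$ for all $L$, and~\eqref{eq:dual} follows from Lemma~\ref{lem:clearing}(ii).

Let $\eta=F/(m+1)$. Keep the tasks in a stack $s_1,\dots,s_n$ with $n\le m$ and $s_n$ on top, and define
\[
\Psi=\sum_{i=1}^nV_{i\eta}(s_i).
\]
Before each stage, release the top task for as long as $V_{n\eta}(s_n)=0$. This does not change $\Psi$. If the stack is then empty, idle. Otherwise apply to $s_n$ an action that attains~\eqref{eq:single} at $y=n\eta$. Push the arrivals on the stack in order, and drop those that would lie above position $m$.

An arrival destined for position $i$ adds at least $(F-i\eta)/\lambda$ to $\Psi$ in expectation. For $i\le m$ this is~\eqref{eq:dual}. For $i>m$ the arrival adds zero, and $F-i\eta\le0$. Hence
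\begin{align*}
r+\E[\Delta\Psi]&\ge n\eta\tau+\frac1\lambda\,\E\sum_{j=1}^N\big(F-(n+j)\eta\big)\\
&=F\tau-\frac\eta\lambda\,\E\Big[N+\frac{N(N-1)}2\Big]\ \ge\ \big(F-(1+B/2)\eta\big)\tau .
\end{align*}
This also holds for an idle stage, with $n=0$ and $r=0$. The potential $\Psi$ is bounded, the mean durations are bounded away from zero, and at most $m-1$ tasks wait in any stage. Summing over the stages proves the first claim.

For $m=1$ the policy is $1$-blocking and no kept task waits. A work stage has $r+\E[\Delta\Psi]=\eta\tau$, and an idle stage has $\E[\Delta\Psi]\ge(F-\eta)\tau$. Since $\eta=F/2$, we get $\hat g_1\ge F/2$. The remaining inequalities are clear.
\end{proof}

\begin{theorem}[Dynamic queue with limited span]\label{thm:span}
For every $k\ge2$, the following statements hold:
\begin{enumerate}
\item every queue with penalty ratio $R$ and burst parameter $B$ satisfies
\[
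g_k\ge\hat g_k\ge\bigg(1-3\sqrt{\frac{(B+2)R}{k-1}}\,\bigg)g^*;
\]
\item for every $R\ge1$, there is a queue with $B=0$, penalty ratio at most $R$ and $g^*>0$ such that
\[
g_k\le\big(1-10^{-4}\min\{1,R/k\}\big)\,g^* .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Define $G(\theta)=g^*(\theta c)$ for $\theta\ge0$. The benefit of a cyclic policy is affine in $\theta$, so $G$ is convex by Lemma~\ref{lem:clearing}(iv). Also $G(0)=F$ and $G(1)=g^*$.

Let $\delta=g^*/(k-1)$ and $\theta=\delta/\min c$. Then $c+\delta\le(1+\theta)c$ and $\max(\theta c)=R\delta$. Convexity gives $G(1+\theta)-G(1)\ge G(\theta)-G(0)$. By Lemma~\ref{lem:stack} and $F\le2g^*$, for every $m\ge1$,
\[
g^*-g^*(c+\delta)\le G(0)-G(\theta)\le\Big(\frac{B+2}{m+1}+\frac{(m-1)R}{k-1}\Big)g^* .
\]
Put $\gamma=\sqrt{(B+2)R/(k-1)}$ and $m=\lceil\sqrt{(B+2)(k-1)/R}\,\rceil$. Each of the two fractions is then at most $\gamma$. Lemma~\ref{lem:block} gives
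\[
\hat g_k\ge\Big(1-2\gamma-\frac{B}{k-1}\Big)g^*\ge(1-2\gamma-\gamma^2)g^* .
\]
This proves (i) when $\gamma\le1$, and (i) is trivial when $\gamma>1$. Statement (ii) is proved in Examples~\ref{ex:one} and~\ref{ex:two}.
\end{proof}

\begin{remark}[Notes on the benchmark]
Lemma~\ref{lem:stack} adapts two familiar facts. One is the blocking probability $1/(m+1)$ of a critically loaded preemptive last-come first-served queue~\cite{Kelly}. The other is the factor $1/2$ for a loss system relative to its fluid bound~\cite{LR}. A direct comparison with $F$ cannot prove Theorem~\ref{thm:span}, because $F$ can equal $2g^*$ (Example~\ref{ex:one}). The stack policy is used only to limit how fast $G$ can decrease.
\end{remark}

\section{Dynamic queue with limited depth}\label{sec:depth}

\subsection{Problem description}

Following Kendall~\cite{Kendall}, we arrange the tasks of a cycle in generations. The task that ends the idle stage has generation $1$. A task that arrives during work on a task of generation $i$ has generation $i+1$. A cyclic policy has \emph{depth} $K$ if it drops every task of generation $K+1$ at the end of the stage in which it arrives. Let $g^{(K)}$ be the supremum of $J$ over such policies. Depth is a finite horizon measured in generations, and we wish to know what this horizon costs.

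\subsection{Near-optimal policy}

The next proof applies the shifting technique of Hochbaum and Maass~\cite{HM} to the family tree of a cycle. Time spent on a discarded generation plays the role of idle time for the generations that follow it.

\begin{theorem}[Dynamic queue with limited depth]\label{thm:depth}
For every $K\ge1$, and for arbitrary $R$ and $B$,
\[
g^{(K)}\ge\frac{K}{K+1}\,g^* .
\]
The constant cannot be increased, even for identical tasks.
\end{theorem}

\begin{proof}
Let $x=g^{(K)}$. Consider multisets of tasks that carry labels in $\{1,\dots,K\}$. Define $h^K_L$ on them by~\eqref{eq:clearing}, where each arrival receives the label of the processed task plus one, and is deleted if this label is $K+1$. The function $h_L^K$ is nondecreasing in $L$ and in the multiset. Moreover,
\begin{equation}\label{eq:family}
\E\,h^K_L(\{(\xi,1)\})\le x/\lambda\quad\text{for all }L .
\end{equation}
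Otherwise, the argument for Lemma~\ref{lem:clearing}(iii) would give a policy of depth $K$ with $J>x$.

Take any cyclic policy $\pi$ with at most $L$ work stages per cycle, and fix $q\in\{0,\dots,K\}$. \emph{Mark} the tasks whose generation is congruent to $q$ modulo $K+1$. Group the unmarked tasks into families as follows. An unmarked task that arrives in the idle stage, or during work on a marked task, founds a new family and has label $1$. Any other unmarked task joins the family of the task being processed, with the next label. At most $K$ consecutive generations are unmarked, so no label exceeds $K$.

When $j$ of the $L$ work stages remain, let $\Psi$ be the sum over all families of $h_j^K$, evaluated at the members still in the queue. Neither releasing a task nor decreasing $j$ increases $\Psi$. There are two kinds of stage.

Suppose first that the stage processes an unmarked task. Its benefit $b$ is at most the benefit it would have if only its own family were waiting. Marked arrivals are not added to the family, which can only lower its value. The recursion for $h^K_j$ thus gives $b+\E[\Delta\Psi]\le x\tau$.

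Suppose next that the stage is idle or processes a marked task. It founds at most $N$ families, and $\E[N]=\lambda\tau$. By~\eqref{eq:family}, $\E[\Delta\Psi]\le x\tau$.

The potential is zero at both ends of the cycle. Summing over its at most $L+1$ stages gives
\[
\E\Big[\sum_{\text{stages on unmarked tasks}}b\Big]\le x\,\E\Big[\sum_{\text{all stages}}\tau\Big].
\]
Each work stage processes an unmarked task for exactly $K$ of the $K+1$ values of $q$. Averaging over $q$ gives $\frac{K}{K+1}J(\pi)\le x$, and the bound follows from Lemma~\ref{lem:clearing}(iv). Sharpness is shown in Example~\ref{ex:one}.
\end{proof}

Theorem~\ref{thm:span}(ii) shows that a span bound cannot be free of $R$ in general. It can be if no task lasts for many stages. We say that the tasks have \emph{length at most} $M$, where $M\ge1$, if from every state and under every rule the expected number of stages applied to one task is at most $M$.

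\begin{theorem}[Limited span with arbitrary penalty rates]\label{thm:arbitrary}
Suppose that the tasks have length at most $M$, and let $\Gamma=4M^2(B+1)$. Then, for all $K\ge1$ and $k\ge2$,
\[
\hat g_k\ge\Big(\frac{K}{K+1}-\frac{\Gamma^{2K}}{k-1}\Big)g^* .
\]
\end{theorem}

\begin{proof}
Fix a cyclic policy of depth $K$. We bound its mean number of waiting tasks $\bar w=\E[\sum w\tau]/\E[\sum\tau]$, where the sums run over one cycle and $w=(|Y|-1)^+$.

Let $Z_i$ be the number of tasks of generation $i$ in the cycle, and let $Q_i$ be the number of stages applied to them. Write $\|\cdot\|$ for the $L^2$ norm. Any nonnegative integer random variable $U$ satisfies $\E[U]\le\|U\|^2$.

Let $\kappa(s)\in[0,M]$ be the supremum of the expected number of stages applied to a task that starts in state $s$. Then $\kappa(s)\ge1+\E\kappa(s')$ for every $a\in\A(s)$. Summing over the stages applied to generation $i$ gives
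\[
Q_i\le\sum\big(\kappa(s)-\kappa(s')\big)+\sum\big(\kappa(s')-\E\kappa(s')\big),
\]
where each expectation is conditional on the history at the start of its stage. The first sum telescopes for each task and is at most $MZ_i$. The second is a martingale with second moment at most $M^2\E[Q_i]$. Hence $\E[Q_i]\le M\E[Z_i]$, and
\[
\|Q_i\|\le M\|Z_i\|+M^{3/2}\|Z_i\|\le2M^2\|Z_i\| .
\]

By~\eqref{eq:burst}, $(\E N)^2\le\E[N^2]\le(B+1)\E N$. Thus $\lambda\tau=\E N\le B+1$ and $\E[N^2]\le(B+1)^2$. It follows that $Z_{i+1}$ is at most $(B+1)Q_i$ plus a martingale with second moment at most $(B+1)^2\E[Q_i]$. Therefore
\[
\|Z_{i+1}\|\le2(B+1)\|Q_i\|\le\Gamma\|Z_i\| .
\]

Since $Z_1=1$ and $\Gamma\ge4$, the totals $Z=\sum_{i\le K}Z_i$ and $Q=\sum_{i\le K}Q_i$ satisfy $\|Z\|\le\frac43\Gamma^{K-1}$ and $\|Q\|\le\frac83M^2\Gamma^{K-1}$. A cycle has expected length at least $1/\lambda$, and $w\le Z$ in every stage. By the Cauchy--Schwarz inequality,
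\[
\bar w\le\E\sum w\,\lambda\tau\le(B+1)\,\E[ZQ]\le\Gamma^{2K-1}.
\]

Raising the penalty by $\delta=g^*/(k-1)$ lowers the benefit of this policy by $\delta\bar w$. Hence $g^*(c+\delta)\ge g^{(K)}-\delta\Gamma^{2K-1}$. The result follows from Lemma~\ref{lem:block}, Theorem~\ref{thm:depth} and $\Gamma^{2K-1}+B\le\Gamma^{2K}$.
\end{proof}

\begin{remark}[Notes on task length]
The tasks in~\eqref{eq:sigmoid} have $M=1$ and $B=\lambda t_{\max}$. The span they require is thus bounded in terms of $\varepsilon$ and $\lambda t_{\max}$ alone, for all performance functions and penalty rates. A preemptive multiclass M/M/1 queue with smallest service rate $\mu_{\min}$ has $B=0$ and $M=1+\lambda/\mu_{\min}$.
\end{remark}

\section{Unrestricted dynamic queue}\label{sec:scheme}

\subsection{Problem description}

Suppose that every stage is timed or interruptible. The input lists the arrival rate, the law of $\xi$, the penalty rates, the net rewards, and the durations, transition probabilities and transition rates of the actions. All of these are rational numbers. Given $\varepsilon\in(0,1)$, we seek a policy with $J\ge(1-\varepsilon)g^*$ for the queue as given.

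\subsection{Near-optimal policy}

Choose either
\begin{equation}\label{eq:k}
k=1+\Big\lceil\frac{36(B+2)R}{\varepsilon^2}\Big\rceil
\qquad\text{or}\qquad
k=1+\Big\lceil\frac{4\,\Gamma^{2\lceil4/\varepsilon\rceil}}{\varepsilon}\Big\rceil ,
\end{equation}
where the second choice requires tasks of length at most $M$. By Theorem~\ref{thm:span} or Theorem~\ref{thm:arbitrary}, $\hat g_k\ge(1-\varepsilon/2)g^*$.

The $k$-blocking policies are the policies of a finite semi-Markov decision process. Its states are the multisets that can occur at the end of a stage, once the blocked arrivals are dropped. There are at most $n=\binom{|S|+k}{k}$ of them. A choice $\alpha$ is either a triple $(Y,s,a)$ or the decision to release everything and idle. The latter is always available, so every state can be reached from every other. With $P$ denoting the transition probabilities, consider the linear program
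\begin{equation}\label{eq:lp}
\begin{split}
\underset{z\succeq0}{\text{maximize}}&\quad\sum_{X,\alpha}z(X,\alpha)\,b(X,\alpha)\\
\text{subject to}&\quad\sum_\alpha z(X',\alpha)=\sum_{X,\alpha}z(X,\alpha)P(X'\mid X,\alpha)\quad\text{for all }X',\\
&\quad\sum_{X,\alpha}z(X,\alpha)\,\tau(X,\alpha)=1 .
\end{split}
\end{equation}
We use two standard facts about finite communicating decision processes~\cite[Chapters~8, 9 and~11]{Puterman}. The value of~\eqref{eq:lp} is the optimal benefit per unit time, which here is $\hat g_k$. An optimal basic solution is the stationary measure of one recurrent class of a deterministic stationary policy.

\begin{algorithm}[h]
\caption{Near-optimal policy for the decision making queue}\label{alg}
\begin{algorithmic}[1]
\STATE solve~\eqref{eq:lp} with span $1$; if $\hat g_1=0$, return the policy that drops every task
\STATE choose $k$ as in~\eqref{eq:k}, and build the $k$-blocking process
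\STATE let $\beta=\max|b|/\tau$ in this process, and let $\zeta=\varepsilon\hat g_1/(24n\beta)$
\STATE for each timed stage, replace the law of $\min\{N,k\}$ by a rational law with relative error at most $\zeta$ in each entry
\STATE find an optimal basic solution of~\eqref{eq:lp}
\STATE use its choices on its support; in every other state, use a choice that starts a shortest path to the support
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Approximation scheme]\label{thm:scheme}
For rational data and timed or interruptible stages, Algorithm~\ref{alg} returns a stationary policy with $J\ge(1-\varepsilon)g^*$. Its running time is polynomial in the input size and $n$. In particular:
\begin{enumerate}
\item for fixed $\varepsilon$, $B$ and $R$, it is polynomial in the input size;
\item for fixed $\varepsilon$, $B$ and $M$, it is polynomial in the input size, for arbitrary penalty rates;
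\item for fixed $|S|$, it is polynomial in the input size, $B$, $R$ and $1/\varepsilon$.
\end{enumerate}
Here (i) and (iii) use the first choice in~\eqref{eq:k}, and (ii) uses the second.
\end{theorem}

\begin{proof}
With span $1$, all arrivals during work are blocked. The program~\eqref{eq:lp} then has rational coefficients, and $\hat g_1$ is found exactly. If $\hat g_1=0$, then $g^*=0$ by Lemma~\ref{lem:stack}, and we are done. Otherwise $0<\hat g_1\le g^*$ and $\hat g_1\le\beta$.

Step 4 changes each transition probability by a factor in $[1-\zeta,1+\zeta]$. In particular, it preserves the recurrent classes of every stationary policy. By the Markov chain tree theorem~\cite{AT}, the stationary probabilities on a recurrent class are proportional to sums of products of fewer than $n$ transition probabilities. The fraction of time spent in each state therefore changes by a factor of at most
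\[
\Big(\frac{1+\zeta}{1-\zeta}\Big)^n\le1+6n\zeta
\]
in either direction. The benefit rate of each recurrent class thus changes by at most $6n\zeta\beta\le\varepsilon g^*/4$. The class found in step 5 has true benefit rate at least $\hat g_k-\varepsilon g^*/2\ge(1-\varepsilon)g^*$. The policy of step 6 reaches this class in finite expected time, so it has the same benefit rate.

Each state has at most $1+n\sum_s|\A(s)|$ choices. Every timed stage has $\lambda t\le B\le k\le n$, and $\log(1/\zeta)$ is polynomial in the input size and $n$. Hence the rounded Poisson probabilities have polynomial length and can be computed in polynomial time. The linear program then has polynomial size. Statements (i)--(iii) follow from $n\le\min\{(|S|+1)^k,(k+1)^{|S|}\}$.
\end{proof}

\section{Examples}\label{sec:examples}

The two examples below prove the lower bounds stated earlier. In both, the stages are interruptible, each task finishes after an exponential amount of work, and $r=\tau$. The benefit per unit time is therefore the utilization less the mean penalty rate of the waiting tasks, and $g^*\le1$.

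We bound benefits from above in the following way. Let $\varphi$ be a bounded function of the queue that does not increase when a task is released. If $b+\E[\Delta\varphi]\le x\tau$ in every stage of a policy, then that policy has $J\le x$.

\begin{example}[Identical tasks]\label{ex:one}
Let the arrival rate and the service rate equal $1$, and let the penalty rate be $c$. Dropping each arrival with probability $\omega$ gives an M/M/1 queue with $J\ge1-\omega-c/\omega$. Hence $g^*\ge1-2\sqrt c$ and $F=1$.

In any cycle, the expected time spent on generation $i$ is at most the expected number of tasks in that generation. This number equals the expected time spent on generation $i-1$, or the expected idle time if $i=1$. A policy of depth $K$ therefore has utilization at most $K/(K+1)$. Letting $c\to0$ shows that Theorem~\ref{thm:depth} is sharp.

For a policy of span $k$, let $j\le k+1$ be the number of unfinished tasks, and take $\varphi=\sum_{i=1}^j(1-i/(k+1))$. Every stage has $b+\E[\Delta\varphi]\le\tau k/(k+1)$, so $g_k\le k/(k+1)$. For small $c$ this gives $g^*-g_k\ge1/(4k)$, which proves Theorem~\ref{thm:span}(ii) for $R\le512$.

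Finally, for $c\ge1/2$, the function $\varphi=\min\{j,1\}/2$ shows that $g^*\le1/2$. By Lemma~\ref{lem:stack}, $g^*=F/2$ in this case.
\end{example}

\begin{example}[Long urgent tasks and short patient tasks]\label{ex:two}
Let $R>512$, $\mu=R/512$ and $H=8+2k/\mu$. Tasks of type $1$ have arrival rate $1/2$, service rate $1$ and penalty rate $c_1=1/(2H^2)$. Tasks of type $2$ have arrival rate $\mu/2$, service rate $\mu$ and penalty rate $c_2=c_1/R$. With $j_1$ and $j_2$ unfinished tasks of the two types, the expected remaining work is $W=j_1+j_2/\mu$.

Consider any policy of span $k$, and take the concave function $\varphi(W)=\int_0^W(1-t/H)^+dt$. Let
\[
e(W)=\varphi(W)+\varphi'(W)-\varphi(W+1)\ge0 .
\]
By concavity, arrivals change $\varphi$ at an expected rate of at most $\varphi'(W)-e(W)/2$. Work on either type changes it at an expected rate of at most $-\varphi'(W)$. Since $\varphi'\le1$, every stage satisfies
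\[
b+\E[\Delta\varphi]\le\big(1-e(W)/2-c_1(j_1-1)^+\big)\tau .
\]
If $W\le H-1$, then $e(W)/2=1/(4H)$. If $W>H-1$, then $j_2\le k$ gives $j_1-1>H-2-k/\mu\ge H/2$, so that $c_1(j_1-1)\ge1/(4H)$. Hence $g_k\le1-1/(4H)$.

Without a limit on the span, drop each arrival with probability $\omega=1/(32H)$, and give preemptive priority to type $1$. The utilization is $1-\omega$. Type $1$ forms an M/M/1 queue with load below $1/2$, so $\E[j_1]\le1$ in steady state. By the Pollaczek--Khinchine formula, $\E[W]\le(1+1/\mu)/(2\omega)\le1/\omega$, so $\E[j_2]\le\mu/\omega$. Since $c_2\mu=\omega^2$ and $H\ge8$,
\[
g^*\ge1-\omega-c_1-\frac{c_2\mu}{\omega}\ge1-\frac1{8H}.
\]
Therefore $g^*-g_k\ge1/(8H)=1/(64+8192\,k/R)$. This proves Theorem~\ref{thm:span}(ii) for $R>512$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

We compared restricted policies with the true optimum of a single-operator decision making queue whose tasks are finite decision processes. A span of order $(B+1)R/\varepsilon^2$ earns a fraction $1-\varepsilon$ of the optimal benefit, and a depth of $K$ generations earns the sharp fraction $K/(K+1)$. Together these results give a polynomial-time approximation scheme when $B$ and either $R$ or $M$ are bounded.

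Several questions remain open. For $B=0$ and $k\ge R$, the worst relative loss from span $k$ lies between the orders $R/k$ and $\sqrt{R/k}$, and we have not determined the exponent. The span in Theorem~\ref{thm:arbitrary} is exponential in $1/\varepsilon$, and our constants are too large to serve as design values. We give no approximation scheme when $B$ is unbounded, or when both $R$ and $M$ are. Finally, the proof of subadditivity uses a single operator who has no switching cost and no state of her own. Extending it to teams of operators, or to fatigue, would require a new argument.

\end{document}
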